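# Metric extrapolation and least action for the pressureless Euler equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which densities a gas can reach at time $t>1$ when its densities at times $0$ and $1$ are given. The answer is a convex order relation in space-time, or equivalently an inequality between Wasserstein distances. It is the same for flows with an arbitrary nonnegative stress and for exact weak solutions of the pressureless Euler equations. We deduce that, in any dimension and for any data with finite second moments, the metric extrapolation of Gallouët, Natale and Todeschi is the final state of every flow of least action. The least action is attained by an entropy solution, and the excess of action bounds the distance of any other flow from the extrapolation.

## 1. Introduction

A free particle observed at $x_0\in\mathbb R^d$ at time $0$ and at $x_1$ at time $1$ is found at $x_0+t(x_1-x_0)$ at time $t>1$. Suppose instead that we observe a cloud of indistinguishable particles, through its densities $\nu_0,\nu_1\in\mathcal P_2(\mathbb R^d)$. The Wasserstein geodesic between them usually cannot be prolonged, because its particles collide. As a substitute, Gallouët, Natale and Todeschi [11, 12] introduced the *metric extrapolation* $\nu_t$, the unique solution of

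$$
\min_{\sigma\in\mathcal P_2(\mathbb R^d)}\mathcal F_t(\sigma),\qquad \mathcal F_t(\sigma):=\frac{W_2^2(\sigma,\nu_1)}{2(t-1)}-\frac{W_2^2(\sigma,\nu_0)}{2t}. \tag{$\mathcal P$}
$$

We also use the label of a problem to denote its value.

For $d=1$, the curve $t\mapsto\nu_t$ is the density of a sticky solution of the pressureless Euler equations [12, Remark 4.1]. For $d\ge2$ it may fail to conserve momentum, whatever nonnegative pressure is added (Section 5.2). We ask whether each $\nu_t$ has a mechanical meaning nonetheless. More generally, which measures can a gas that passes through $\nu_0$ and $\nu_1$ reach at time $t$?

### 1.1. Gas flows

A *gas flow* on $[0,t]$ consists of a continuous curve $\rho:[0,t]\to(\mathcal P_2(\mathbb R^d),W_2)$, a Borel field $v$ with $\int_0^t\int|v|^2\,d\rho_s\,ds<\infty$, and a finite measure $R$ on $(0,t)\times\mathbb R^d$ with values in the symmetric positive semidefinite matrices. They are required to satisfy, in distributions on $(0,t)\times\mathbb R^d$,

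$$
\partial_s\rho+\operatorname{div}(\rho v)=0,\qquad \partial_s(\rho v)+\operatorname{div}(\rho v\otimes v+R)=0. \tag{1.1}
$$

This includes weak solutions of the compressible Euler equations, where $R=p\,\mathrm{Id}$, as well as the moments of kinetic equations with momentum-conserving local collisions.

A *pressureless solution* is a gas flow with $R=0$. Following Bouchut [2], we call it an *entropy solution* if in addition

$$
\partial_s(\rho H(v))+\operatorname{div}(\rho H(v)v)\le0 \tag{1.2}
$$

for all convex Lipschitz $H:\mathbb R^d\to\mathbb R$. We also require its kinetic energy to be non-increasing outside a null set of times. A measure $\mu$ is *reachable* if some gas flow has $(\rho_0,\rho_1,\rho_t)=(\nu_0,\nu_1,\mu)$.

### 1.2. Three snapshots and convex order

Write $\alpha\preceq_C\beta$ if $\int\Phi\,d\alpha\le\int\Phi\,d\beta$ for all convex $\Phi$. Our main result (Theorem 3.4) is that $\mu$ is reachable if and only if

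$$
\delta_1\otimes\nu_1\ \preceq_C\ \hat\mu:=\frac{t-1}{t}\,\delta_0\otimes\nu_0+\frac1t\,\delta_t\otimes\mu\qquad\text{on }\mathbb R^{1+d}, \tag{$\mathcal C$}
$$

and that in this case it is reached by a pressureless solution. Three snapshots of the density therefore never reveal the presence of pressure.

Set $M(\mu):=\int|x|^2d\mu$ and

$$
a(\mu):=\frac{M(\nu_0)}{2t}-\frac{M(\nu_1)}{2(t-1)}+\frac{M(\mu)}{2t(t-1)}.
$$

Then $(\mathcal C)$ is equivalent to an inequality involving the functional of $(\mathcal P)$:

$$
\frac{W_2^2(\sigma,\mu)}{2t(t-1)}\le\mathcal F_t(\sigma)+a(\mu)\qquad\text{for all }\sigma\in\mathcal P_2(\mathbb R^d). \tag{$\mathcal W$}
$$

The main difficulty is to achieve $R=0$ with the three measures prescribed exactly. Strassen's theorem provides straight trajectories between the snapshots, but these may cross, and crossing streams create a stress. We replace them by trajectories that break infinitely often, in such a way that the velocity becomes a function of the position.

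### 1.3. Least action

Define the action of a gas flow by

$$
\mathcal A:=\frac12\int g(s)\,d\big(\rho|v|^2+\operatorname{tr}R\big)(s,x),\qquad g(s):=\frac2t\min\Big(s,\frac{t-s}{t-1}\Big).
$$

Here $g$ is the tent-shaped probability density with nodes $0,1,t$. For a pressureless solution, $\mathcal A$ is thus a time average of the kinetic energy. We prove in Theorem 4.1 that

$$
\min\{\mathcal A:\ \rho_0=\nu_0,\ \rho_1=\nu_1\}=-(\mathcal P),
$$

that an entropy solution attains the minimum, and that every gas flow through $\nu_0$ and $\nu_1$ satisfies

$$
W_2^2(\rho_t,\nu_t)\le 2t(t-1)\big(\mathcal A+(\mathcal P)\big).
$$

This bound is sharp, and no forecast other than $\nu_t$ satisfies it (Corollary 4.2).

### 1.4. Related works

The link between $(\mathcal P)$ and sticky particles in [11, 12, 21] rests on the one-dimensional formulas of Brenier and Grenier [4] and of Natile and Savaré [18]. Later work has treated the stability of $(\mathcal P)$ through projections in convex order [17], and its extension to several measures [13, 16]. To our knowledge, no counterpart of the link with the Euler equations was known for $d\ge2$ once the geodesic stops.

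Problem $(\mathcal P)$ is equivalent to a barycentric transport problem [12], whose structure was described by Gozlan and Juillet [14]. Gozlan, Le Gouic and Samson [15] gave the latter a dynamic formulation in which the position of a particle has a martingale part. Here trajectories are Lipschitz, and the martingale is the velocity.

Minimizing a time integral of the energy over relaxed solutions is an idea of Brenier [3], developed by Vorotnikov [22], for initial value problems. System (1.1) is the relaxation used in [7], and it fits Serre's framework of divergence-free positive tensors [19]. Second derivatives of $W_2^2$ along regular Euler flows were estimated in [6]. For $\nu_0=\nu_1$, the equivalence of $(\mathcal C)$ and $(\mathcal W)$ reduces to a characterization of convex order found in [23].

Converting relaxed solutions into exact ones is in the spirit of [8], although the method here is different. Velocities given by conditional expectations underlie the dissipative solutions of Bianchini and Daneri [1], and solutions in which mass at rest breaks up appear in [10]. Lemma 3.1 is a variant of the irreducible convex paving of De March and Touzi [9], and we give a direct proof of it.

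We do not prescribe the initial velocity, so we make no claim about the Cauchy problem, for which sticky solutions may fail to exist [5]. Nor do we claim that our entropy solutions are sticky, except in Section 5.1.

### 1.5. Structure of the paper

Section 2 proves that $(\mathcal C)$ is necessary and is equivalent to $(\mathcal W)$. Section 3 constructs the pressureless solutions. Section 4 derives the least action principle, and Section 5 discusses examples.

## 2. Gas flows and convex order

### 2.1. A space-time identity

Let $A$ be the finite, symmetric, positive semidefinite matrix measure

$$
A:=\begin{pmatrix}\rho&\rho v^{\mathsf T}\\ \rho v&\rho v\otimes v+R\end{pmatrix}.
$$

System (1.1) says that the rows of $A$ are divergence-free in $(s,x)$. In the next lemma, $\nabla$ and $D^2$ are space-time derivatives and $e_0$ is the time direction.

**Lemma 2.1.** *Let $\Phi\in C^\infty(\mathbb R^{1+d})$ have bounded second derivatives. Given a gas flow, set $f(s):=\int\Phi(s,\cdot)\,d\rho_s$. Then $f''$ is the time marginal of $D^2\Phi:A$ on $(0,t)$, and*

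$$
\frac{f(0)}t-\frac{f(1)}{t-1}+\frac{f(t)}{t(t-1)}=\frac12\int g\,D^2\Phi:dA. \tag{2.1}
$$

*In particular, if $(\rho_0,\rho_1,\rho_t)=(\nu_0,\nu_1,\mu)$, then $\mathcal A=a(\mu)$ and $(\mathcal C)$ holds.*

*Proof.* Suppose first that $\Phi$ has compact support in $x$, and let $\eta\in C_c^\infty(0,t)$. The symmetric part of the Jacobian of the field $\eta\nabla\Phi-\eta'\Phi e_0$ is $\eta D^2\Phi-\eta''\Phi\,e_0\otimes e_0$. Testing (1.1) with this field gives

$$
\int\eta''f\,ds=\int\eta\,D^2\Phi:dA.
$$

For general $\Phi$, multiply by a cutoff $\psi(x/n)$ with $\psi=1$ near the origin. The second derivatives of the product are bounded on $[0,t]\times\mathbb R^d$ uniformly in $n$, so the identity passes to the limit.

Thus $f$ is continuous on $[0,t]$ and $f''$ is a finite measure. Since $\frac12g''=\frac1t\delta_0-\frac1{t-1}\delta_1+\frac1{t(t-1)}\delta_t$, we obtain (2.1).

The choice $\Phi=|x|^2/2$ gives $\mathcal A=a(\mu)$. For convex $\Phi$ the right-hand side of (2.1) is nonnegative. By mollification, the resulting inequality holds for all convex Lipschitz functions, and this is $(\mathcal C)$. ∎

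### 2.2. Admissible kernels

We call a Borel family $(\theta_x)_{x\in\mathbb R^d}$ of probability measures on $\mathbb R^{1+d}$ an *admissible kernel* for $\mu$ if $\int\theta_x\,d\nu_1(x)=\hat\mu$ and $\theta_x$ has barycenter $(1,x)$ for $\nu_1$-a.e. $x$. By Strassen's theorem [20], such a kernel exists if and only if $(\mathcal C)$ holds.

The time component of the barycenter condition forces

$$
\theta_x=\frac{t-1}t\,\delta_0\otimes\theta_x^-+\frac1t\,\delta_t\otimes\theta_x^+,
$$

where $\theta_x^\pm$ are probability measures on $\mathbb R^d$, with $\int\theta_x^-d\nu_1=\nu_0$ and $\int\theta_x^+d\nu_1=\mu$. In terms of their barycenters $b^\pm(x)$, the space component reads

$$
x-b^-(x)=\frac{b^+(x)-x}{t-1}. \tag{2.2}
$$

This is conservation of momentum at the point $(1,x)$.

**Lemma 2.2.** *Conditions $(\mathcal C)$ and $(\mathcal W)$ are equivalent.*

*Proof.* Let $C(\sigma,\nu)$ be the maximum of $\int\langle z,y\rangle\,d\gamma$ over the couplings $\gamma\in\Gamma(\sigma,\nu)$. Since $W_2^2(\sigma,\nu)=M(\sigma)+M(\nu)-2C(\sigma,\nu)$, condition $(\mathcal W)$ is equivalent to

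$$
t\,C(\sigma,\nu_1)\le(t-1)\,C(\sigma,\nu_0)+C(\sigma,\mu)\qquad\text{for all }\sigma. \tag{2.3}
$$

Assume that $\theta$ is admissible. Couple $W\sim\sigma$ and $X\sim\nu_1$ optimally, and, given $(W,X)$, draw $Y^\pm$ with law $\theta_X^\pm$. By (2.2),

$$
t\,\mathbb E\langle W,X\rangle=(t-1)\,\mathbb E\langle W,Y^-\rangle+\mathbb E\langle W,Y^+\rangle,
$$

which implies (2.3).

For the converse, let $\mathcal K_\nu\subset L^2(\nu_1;\mathbb R^d)$ be the set of maps $x\mapsto\operatorname{bary}(\pi_x)$, where $\pi\in\Gamma(\nu_1,\nu)$ is disintegrated with respect to $\nu_1$. This set is convex and bounded. It is weakly compact, because $\Gamma(\nu_1,\nu)$ is narrowly compact and $\pi\mapsto\int\langle h(x),y\rangle\,d\pi$ is continuous on it for $h\in C_c$. By gluing, its support function at $h\in L^2(\nu_1;\mathbb R^d)$ is $C(h_\#\nu_1,\nu)$. Now (2.3) gives

$$
t\int\langle h(x),x\rangle\,d\nu_1\le t\,C(h_\#\nu_1,\nu_1)\le(t-1)\,C(h_\#\nu_1,\nu_0)+C(h_\#\nu_1,\mu).
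$$

By the Hahn–Banach theorem, $t\,\mathrm{Id}\in(t-1)\mathcal K_{\nu_0}+\mathcal K_\mu$. The two corresponding plans provide kernels $\theta^\pm$ satisfying (2.2). ∎

**Remark 2.3.** The three times can be chosen freely, up to an affine change of variable. Hence $s\mapsto W_2^2(\rho_s,\sigma)-M(\rho_s)$ is concave for every gas flow and every $\sigma$.

## 3. Construction of pressureless solutions

In Sections 3.1–3.3 we assume $(\mathcal C)$. The construction has two ingredients. First, we choose the kernel so that the position of a particle reveals the affine space in which it moves. Then we confine the particles within each such space to countably many segments. Two distinct segments meet at most once, so the velocity is single-valued at almost every time.

### 3.1. A kernel with maximal supports

Given an admissible kernel $\theta$, let $S(x):=\operatorname{supp}\theta_x$, and let $I(x)\subset\mathbb R^{1+d}$ be the relative interior of the closed convex hull of $S(x)$. This set contains the barycenter $(1,x)$. Fix a countable base $(B_j)_{j\ge1}$ of open balls in $\mathbb R^{1+d}$.

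**Lemma 3.1.** *There is an admissible kernel with the following property. Let $(X,Q)$ be a random pair with $X\sim\nu_1$ and $Q\in I(X)$ a.s. Let $F$ be a Borel map into a Polish space such that $F(x)$ depends only on $S(x)$. Then $F(X)$ is a.s. equal to a Borel function of $Q$.*

*Proof.* Consider the functional

$$
\theta\mapsto\sum_j2^{-j}\,\nu_1\{x:\theta_x(B_j)>0\}
$$

on admissible kernels. If $(\theta^n)_{n\ge1}$ is a maximizing sequence, then $\theta:=\sum_n2^{-n}\theta^n$ is a maximizer. Comparing it with $(\theta+\theta')/2$, we see that every admissible $\theta'$ satisfies

$$
\theta_x(B_j)=0\ \Longrightarrow\ \theta'_x(B_j)=0\qquad\text{for all $j$ and $\nu_1$-a.e. }x. \tag{3.1}
$$

For $q\in I(x)$, consider the function

$$
\lambda\mapsto\int\log\big(1+e^{\langle\lambda,y-q\rangle}\big)\,d\theta_x(y)
$$

on the direction space of the affine hull of $S(x)$. It is strictly convex. It is also coercive, since for $\lambda\neq0$ in that space $\langle\lambda,y-q\rangle$ is positive somewhere on $S(x)$.

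Let $\lambda$ be its minimizer. This depends measurably on $(x,q)$, being the limit as $n\to\infty$ of the minimizers over $\mathbb R^{1+d}$ obtained after adding $|\lambda|^2/n$. Set

$$
d\alpha_{x,q}(y):=\big(1+e^{-\langle\lambda,y-q\rangle}\big)^{-1}d\theta_x(y).
$$

Then $\alpha_{x,q}\le\theta_x$, the two measures are equivalent, and the optimality condition gives $\int(y-q)\,d\alpha_{x,q}=0$. Let $m_{x,q}\in(0,1)$ be the mass of $\alpha_{x,q}$.

Let $X'$ be a conditionally independent copy of $X$ given $Q$. The random measures

$$
\beta:=m_{X',Q}\,\alpha_{X,Q},\qquad\beta':=m_{X,Q}\,\alpha_{X',Q}
$$

have the same mass and the same barycenter. Moreover $\beta\le\theta_X$, and $\mathbb E\beta=\mathbb E\beta'$ by symmetry. Therefore

$$
\theta'_x:=\mathbb E[\theta_X-\beta+\beta'\mid X=x]
$$

is admissible.

By (3.1), $\beta'(B_j)=0$ a.s. on the event $\{\theta_X(B_j)=0\}$. Since $\beta'$ is equivalent to $\theta_{X'}$, it follows that $S(X')\subset S(X)$ a.s., and by symmetry the two sets are equal. Hence $F(X)=F(X')$ a.s., which means that the conditional law of $F(X)$ given $Q$ is a Dirac mass. ∎

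We fix this kernel from now on.

### 3.2. Unbiased rounding

Set $r_n:=2^{-n}$. To a sequence $(\epsilon_n)_{n\ge1}$ in $[-1,1]^d$ we associate the path

$$
\zeta(r):=\sum_{n\ge1}2^{1-n}\epsilon_n\,(r-r_{n+1})_+ .
$$

It is affine on each $[r_{n+1},r_n]$ and on $[1/4,1]$. It satisfies $|\zeta(r)|\le2\sqrt d\,r$, and $\dot\zeta(r)\to0$ as $r\to0$.

**Lemma 3.2.** *Let $c=(c_n)_{n\ge0}$ be a random sequence in $\mathbb R^d$. It can be coupled with a random sequence $(\epsilon_n)_{n\ge1}$ in $[-1,1]^d$ so that, almost surely and for all $n\ge1$,*

$$
c_n+\zeta(r_n)\in4^{-n}\mathbb Z^d,\qquad\mathbb E[\epsilon_n\mid c,(\epsilon_m)_{m>n}]=0.
$$

*Proof.* We have $4^n(c_n+\zeta(r_n))=\epsilon_n+q_n$, where $q_n$ is a continuous function of $c$ and $(\epsilon_m)_{m>n}$.

Fix $N$ and set $\epsilon_n=0$ for $n>N$. For $n=N,N-1,\dots,1$ in turn, round each coordinate of $q_n$ at random to one of the two neighbouring integers, without bias, and let $\epsilon_n$ be the rounding error. The mean-zero condition then holds for all $n$, and the lattice condition holds for $n\le N$.

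The joint laws of $(c,\epsilon)$ are tight as $N\to\infty$. The lattice conditions define closed sets. The mean-zero conditions can be tested against bounded continuous functions of $(c,(\epsilon_m)_{m>n})$. Both therefore hold for any narrow limit point. ∎

### 3.3. Trajectories

We treat the two sides of time $1$ in the same way. Let $\kappa_x$ stand for either $\theta_x^-$ or $\theta_x^+$, let $b(x)$ be its barycenter, and let $s_*\in\{0,t\}$ be the corresponding end time. We call *nodes* the points $2^{-n}$ and $1-2^{-n}$, for $n\ge1$.

**Lemma 3.3.** *There is a random Lipschitz path $Z:[0,1]\to\mathbb R^d$, affine between consecutive nodes, with the following properties.*

1. *$X:=Z_0$ has law $\nu_1$, the conditional law of $Z_1$ given $X$ is $\kappa_X$, and $\dot Z_{0+}=b(X)-X$.*
2. *The jumps $\Delta_r:=\dot Z_{r+}-\dot Z_{r-}$ at the nodes satisfy $\sum_r|\Delta_r|\in L^2$ and $\mathbb E[\Delta_r\mid Z_r,\dot Z_{r-}]=0$.*
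3. *For a.e. $r$, the velocity $\dot Z_r$ is a.s. a Borel function of $Z_r$.*

*If $\kappa_x$ is a Dirac mass for $\nu_1$-a.e. $x$, then $Z$ is affine.*

*Proof.* Let $L(x)$ be the closed convex hull of $\operatorname{supp}\kappa_x$, let $V_x$ be its direction space, and let $\Pi_x$ be the orthogonal projection onto $V_x$. We omit the dependence on $x$ or $X$ when no confusion can arise.

*Step 1: room for perturbations.* Set

$$
\phi(y):=\frac{y-b}{1+|y-b|},\qquad\Sigma:=\int(y-b)\otimes\phi(y)\,d\kappa_x(y).
$$

The matrix $\Sigma$ is symmetric and positive semidefinite, with range $V_x$. Let $\Sigma^\dagger$ be its pseudo-inverse, and let $\delta(x)$ be the largest number $2^{-j}$, $j\ge0$, such that $4\sqrt d\,\delta\|\Sigma^\dagger\|\le1$. All these objects are Borel in $x$.

For $\xi\in V_x$ with $|\xi|\le2\sqrt d\,\delta$,

$$
\kappa_{x,\xi}:=\Big(1+\Big\langle\phi-\int\phi\,d\kappa_x,\ \Sigma^\dagger\xi\Big\rangle\Big)\kappa_x
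$$

is a probability measure, with barycenter $b+\Sigma\Sigma^\dagger\xi=b+\xi$. In particular,

$$
b+\xi\in L(x). \tag{3.2}
$$

*Step 2: the path up to $r=1/2$.* Take $X\sim\nu_1$, and apply Lemma 3.2 with $c_0=X$ and $c_n=(X+r_n(b-X))/\delta$ for $n\ge1$. Define

$$
\bar Z_r:=X+r(b-X)+\delta\,\Pi\zeta(r),\qquad\xi:=\delta\,\Pi\zeta(1),\qquad N_0:=\bar Z_1=b+\xi.
$$

Given $(X,\epsilon)$, draw $Y$ with law $\kappa_{X,\xi}$. Then $\mathbb E[Y\mid X,\epsilon]=N_0$. Since $\mathbb E[\xi\mid X]=0$, the conditional law of $Y$ given $X$ is $\kappa_X$.

Encode $S(x)$ by the Borel map $\chi(x):=(\mathbf 1_{\theta_x(B_j)>0})_j$. With $\Pi^\perp:=\mathrm{Id}-\Pi$, introduce the label

$$
\Lambda:=\big(\chi(X),\ \Pi,\ \Pi^\perp b,\ \Pi^\perp X\big).
$$

By Lemma 3.2, $k_n:=\delta\,(c_n+\zeta(r_n))$ belongs to $\mathbb Q^d$, and

$$
\bar Z_{r_n}=(1-r_n)\Pi^\perp X+r_n\Pi^\perp b+\Pi k_n. \tag{3.3}
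$$

*Step 3: the path after $r=1/2$.* Let $\mathcal G_0$ be the $\sigma$-algebra generated by $(\Lambda,k_1,k_2)$. For $n\ge1$, let $\mathcal G_n$ be generated by $\mathcal G_0$ and the coordinatewise integer part $\lfloor4^nY\rfloor$. These form a filtration.

By (3.3), $N_0=3\bar Z_{1/2}-2\bar Z_{1/4}$ is $\mathcal G_0$-measurable, so $N_0=\mathbb E[Y\mid\mathcal G_0]$. For $n\ge1$ set $N_n:=\mathbb E[Y\mid\mathcal G_n]$, so that $|N_n-Y|\le\sqrt d\,4^{-n}$. Define

$$
Z_r:=\bar Z_r+\sum_{n\ge1}2^n(N_n-N_{n-1})\,(r-1+2^{-n})_+ .
$$

On $[1-2^{-n},1-2^{-n-1}]$, the path $Z$ coincides with a $\mathcal G_n$-measurable affine function whose value at $r=1$ is $N_n$. The series telescopes at $r=1$ to give $Z_1=Y$, and (1) follows.

For $n\ge1$, the jump at $r_{n+1}$ is $2^{1-n}\delta\,\Pi\epsilon_n$, and the path up to that node is determined by $(X,(\epsilon_m)_{m>n})$. The jump at $1-2^{-n}$ is $2^n(N_n-N_{n-1})$, and the preceding segment is $\mathcal G_{n-1}$-measurable. The sum of the norms of all the jumps is at most $2|N_1-N_0|$ plus a constant depending on $d$. This proves (2).

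If $\kappa_X$ is a.s. a Dirac mass, then $\Pi=0$ and $Y=N_0$, so all the jumps vanish.

*Step 4: the position determines the label.* We claim that, almost surely,

$$
Z_r\in(1-r)X+rL(X)\qquad\text{for all }r\in(0,1). \tag{3.4}
$$

For $r\le1/2$, this is (3.2) applied to the vector $\delta\Pi\zeta(r)/r$.

Next, $\chi(X)$ is $\mathcal G_n$-measurable, and a.s. $(s_*,Y)\notin B_j$ whenever $\theta_X(B_j)=0$. The conditional law of $Y$ given $\mathcal G_n$ is therefore carried by $\operatorname{supp}\kappa_X$, and so $N_n\in L(X)$. The set

$$
\{(r,(1-r)X+ry):\ 0\le r\le1,\ y\in L(X)\}
$$

is convex, and after $r=1/2$ the graph of $Z$ heads successively towards its points $(1,N_n)$. Hence (3.4) follows by induction.

Fix $r\in(0,1)$. By (3.4), the space-time point

$$
Q:=(1-r+rs_*,\ Z_r)
$$

is a convex combination of $(1,X)\in I(X)$, with positive weight, and of a point in the closure of $I(X)$. Thus $Q\in I(X)$.

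The first three components of $\Lambda$ depend only on $S(X)$, since $\Pi^\perp b$ is the point of least norm in the affine hull of $L(X)$. By Lemma 3.1 they are a.s. functions of $Z_r$. So is the fourth, because (3.4) gives

$$
\Pi^\perp Z_r=(1-r)\Pi^\perp X+r\Pi^\perp b.
$$

*Step 5: the position determines the velocity.* Let $J$ be an interval between consecutive nodes. By (3.3) and Step 3, we can write $Z=\ell_k(\Lambda,\cdot)$ on $J$. Here $k$ is a random variable with values in $\mathbb N$, and each $\ell_i(\lambda,r)$ is Borel in $\lambda$ and affine in $r$.

For fixed $\lambda$, there are only countably many $r$ at which two distinct functions $\ell_i(\lambda,\cdot)$ agree. By Fubini's theorem, for a.e. $r\in J$, almost surely no two distinct functions $\ell_i(\Lambda,\cdot)$ agree at $r$. For such $r$, the velocity $\dot Z_r$ is the slope of $\ell_i(\Lambda,\cdot)$, where $i$ is the first index such that $\ell_i(\Lambda,r)=Z_r$. It is thus a function of $(\Lambda,Z_r)$, and by Step 4 a function of $Z_r$. This proves (3). ∎

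### 3.4. Characterization of the reachable measures

**Theorem 3.4.** *Let $d\ge1$, $t>1$ and $\nu_0,\nu_1,\mu\in\mathcal P_2(\mathbb R^d)$. The following are equivalent:*

1. *there is a pressureless solution with $(\rho_0,\rho_1,\rho_t)=(\nu_0,\nu_1,\mu)$;*
2. *there is a gas flow with $(\rho_0,\rho_1,\rho_t)=(\nu_0,\nu_1,\mu)$;*
3. *condition $(\mathcal C)$ holds;*
4. *condition $(\mathcal W)$ holds.*

*If moreover $\mu$ is minimal for $\preceq_C$ among the reachable measures, then the solution in (1) can be chosen to be an entropy solution.*

*Proof.* By Lemmas 2.1 and 2.2, we only have to show that (3) implies (1), and the last assertion.

Let $Z^\pm$ be the paths given by Lemma 3.3 for $\theta^\pm$, glued along their common starting point $X$. Set

$$
X_s:=Z^-_{1-s}\quad(0\le s\le1),\qquad X_s:=Z^+_{(s-1)/(t-1)}\quad(1\le s\le t),
$$

and let $\rho_s$ be the law of $X_s$. This curve takes the prescribed values at $0$, $1$ and $t$. It is Lipschitz for $W_2$, because $\sup_s|\dot X_s|\in L^2$.

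Let $v$ be a Borel density of the space-time momentum measure with respect to $ds\,d\rho_s$. Then $v(s,X_s)=\mathbb E[\dot X_s\mid X_s]$ for a.e. $s$. By Lemma 3.3(3), in fact $v(s,X_s)=\dot X_s$ a.s. for a.e. $s$.

By (2.2), the velocity $\dot X_s$ is continuous at $s=1$. It is therefore a pure jump function, with summable jumps at the deterministic times $s_j$ that correspond to the nodes. For $H$ Lipschitz and $\varphi\in C_c^\infty((0,t)\times\mathbb R^d)$, integration by parts along the trajectories gives

$$
\int_0^t\!\!\int H(v)\big(\partial_s\varphi+\langle v,\nabla_x\varphi\rangle\big)\,d\rho_s\,ds=\sum_j\mathbb E\Big[\varphi(s_j,X_{s_j})\big(H(\dot X_{s_j-})-H(\dot X_{s_j+})\big)\Big]. \tag{3.5}
$$

For affine $H$, every term of the sum vanishes by Lemma 3.3(2). This is (1.1) with $R=0$.

Now suppose that $\mu$ is minimal. Replacing $\theta_x^+$ by $\delta_{b^+(x)}$ shows that $b^+_\#\nu_1$ is reachable, and by Jensen's inequality $b^+_\#\nu_1\preceq_C\mu$. The two measures are thus equal. Comparing their second moments, we find that $\theta_x^+$ is a Dirac mass for $\nu_1$-a.e. $x$.

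Consequently there are no jumps after time $1$. For $s_j<1$, Lemma 3.3(2) reads

$$
\mathbb E[\dot X_{s_j-}\mid X_{s_j},\dot X_{s_j+}]=\dot X_{s_j+}.
$$

By Jensen's inequality, every term in (3.5) is nonnegative when $H$ is convex and $\varphi\ge0$. This proves (1.2). For the same reason $\mathbb E|\dot X_s|^2$ does not increase across any node. Being constant between nodes and continuous at $s=1$, it is non-increasing. ∎

**Remark 3.5.** Every reachable $\mu$ dominates a minimal one. Indeed, $\{\mu'\preceq_C\mu\}$ is compact for $W_2$ and $(\mathcal W)$ is a closed condition, so one can minimize $M$ over the reachable measures dominated by $\mu$. For any convex $\Phi$, the infimum of $\int\Phi\,d\rho_t$ over the gas flows through $\nu_0$ and $\nu_1$ is therefore unchanged if one allows only entropy solutions.

## 4. Relation with the metric extrapolation

We recall the following facts from [12, Theorems 2.6 and 3.3]. The barycentric problem

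$$
\min_{\pi\in\Gamma(\nu_0,\nu_1)}\int|tx-(t-1)\operatorname{bary}(\pi_x)|^2\,d\nu_1(x), \tag{$\mathcal B$}
$$

where $\pi$ is disintegrated with respect to $\nu_1$, has a solution. The map $T(x):=tx-(t-1)\operatorname{bary}(\pi_x)$ is the same $\nu_1$-a.e. for all solutions. It is the gradient of a convex function, and it satisfies $T_\#\nu_1=\nu_t$. Finally, the relation between the values of $(\mathcal P)$ and $(\mathcal B)$ can be written as

$$
(\mathcal P)=-a(\nu_t). \tag{4.1}
$$

**Theorem 4.1.** *Let $d\ge1$, $t>1$ and $\nu_0,\nu_1\in\mathcal P_2(\mathbb R^d)$. Every gas flow with $\rho_0=\nu_0$ and $\rho_1=\nu_1$ satisfies*

$$
W_2^2(\rho_t,\nu_t)\le M(\rho_t)-M(\nu_t)=2t(t-1)\big(\mathcal A+(\mathcal P)\big). \tag{4.2}
$$

*Moreover,*

1. *the least action among these flows is $-(\mathcal P)$, and a flow attains it if and only if $\rho_t=\nu_t$;*
2. *it is attained by an entropy solution of the pressureless Euler equations, which on $[1,t]$ is a Wasserstein geodesic from $\nu_1$ to $\nu_t$.*

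*Proof.* By Lemma 2.1, $\mathcal A=a(\rho_t)$. Together with (4.1), this gives the equality in (4.2). The inequality is $(\mathcal W)$ with $\mu=\rho_t$ and $\sigma=\nu_t$.

If $\pi$ solves $(\mathcal B)$, the kernels $\theta_x^-=\pi_x$ and $\theta_x^+=\delta_{T(x)}$ satisfy (2.2). Hence $\nu_t$ is reachable, and (1) follows from (4.2).

By (4.2), $\nu_t$ is the only reachable measure of least second moment. It is therefore minimal for $\preceq_C$, and Theorem 3.4 provides an entropy solution. The kernel used in its construction satisfies $\theta_x^+=\delta_{b^+(x)}$ and $b^+_\#\nu_1=\nu_t$. By (2.2), $\theta^-$ then solves $(\mathcal B)$, so $b^+=T$. On $[1,t]$ the particles thus move at constant speed from $x$ to $T(x)$, and $T$ is an optimal transport map. ∎

For example, consider a weak solution of the Euler equations for a polytropic gas with exponent $1<\gamma\le1+2/d$, unit mass and total energy at most $E$. The internal energy density is $p/(\gamma-1)\ge\frac12\operatorname{tr}R$, so $\mathcal A\le E$. Estimate (4.2) then bounds the error of the forecast $\nu_t$ in terms of $E$ and the two snapshots alone.

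The next result shows that this forecast is the best possible one under a bound on the action. For $e\ge0$, let $\mathcal R_e$ be the set of final states of the gas flows through $\nu_0$ and $\nu_1$ with $\mathcal A+(\mathcal P)\le e$. By Theorem 3.4 and Lemma 2.1, pressureless solutions give the same set.

**Corollary 4.2.** *For all $\sigma\in\mathcal P_2(\mathbb R^d)$,*

$$
\sup_{\mu\in\mathcal R_e}W_2^2(\mu,\sigma)\ge W_2^2(\nu_t,\sigma)+2t(t-1)e,
$$

*with equality for $\sigma=\nu_t$. In particular, $\nu_t$ is the unique minimizer of the left-hand side.*

*Proof.* Set $c:=2t(t-1)e$ and fix a unit vector $w$. Let $\eta_n$ be the law of a random vector that equals $\pm n\sqrt c\,w$ with probability $1/(2n^2)$ each, and $0$ otherwise.

The convolution $\mu_n:=\nu_t*\eta_n$ dominates $\nu_t$ in convex order, so it satisfies $(\mathcal C)$. Since $M(\mu_n)=M(\nu_t)+c$, it belongs to $\mathcal R_e$.

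By gluing, $C(\sigma,\mu_n)\le C(\sigma,\nu_t)+C(\sigma,\eta_n)$. The last term tends to zero by the Cauchy–Schwarz inequality, because $M(\eta_n)=c$ while the mass of $\eta_n$ outside the origin tends to zero. Hence

$$
\liminf_n W_2^2(\mu_n,\sigma)\ge W_2^2(\nu_t,\sigma)+c.
$$

The case of equality follows from (4.2). ∎

## 5. Particular solutions

### 5.1. Atomic measures

Let $d\ge2$, and let $\nu_0$ and $\nu_1$ be supported on finitely many distinct points $(x_i)$ and $(y_j)$, respectively. Assume that no difference $x_i-x_k$ with $i\ne k$ is parallel to a difference $y_j-y_l$ with $j\ne l$. This is a generic condition.

Let $(P_{ij})$ solve $(\mathcal B)$. Send a particle of mass $P_{ij}$ from $x_i$ to $y_j$ at constant speed during $[0,1]$, and let the particles arriving at $y_j$ stick together. By conservation of momentum, the resulting cluster reaches $T(y_j)$ at time $t$.

A meeting at a time $s\in(0,1)$ would require $(1-s)(x_i-x_k)+s(y_j-y_l)=0$, which is impossible for $(i,j)\ne(k,l)$. There is no meeting during $(1,t)$ either, since $T$ is monotone.

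The least action is therefore attained by a finite system of sticky particles, in which an atom of $\nu_0$ may emit several particles at time $0$. In this setting, $(\mathcal B)$ is the problem of choosing the masses emitted in each direction.

### 5.2. Dependence on the final time

In one dimension, the sticky solution of [12, Remark 4.1] has density $\nu_t$ at every time $t>1$. By Theorem 4.1, it has least action for all final times at once. In the plane this can be impossible.

We use the data of [12, Section 5.2]. Write $[z]:=\frac12(\delta_z+\delta_{-z})$, and take $\nu_0=[z_0]$ and $\nu_1=[z_1]$, with $z_0=(-2,1)$ and $z_1=(-1,1)$. Problem $(\mathcal B)$ reduces to minimizing $|tz_1-(t-1)\lambda z_0|^2$ over $\lambda\in[-1,1]$. The solution is $\lambda=\min\big(1,\frac{3t}{5(t-1)}\big)$, whence

$$
\nu_2=[(0,1)],\qquad\nu_3=[(3/5,6/5)].
$$

The convex function $x\mapsto|\langle x,(1,1)\rangle|$ has integrals $0$, $1$ and $9/5$ against $\nu_1$, $\nu_2$ and $\nu_3$. By Lemma 2.1, its integral is convex in time along any gas flow. Since $9/5<2$, no gas flow passes through these three measures at times $1,2,3$.

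Thus $t\mapsto\nu_t$ is not the density of a gas flow, and no flow has least action for both $t=2$ and $t=3$. Each of the two horizons has its own optimal sticky solution, by Section 5.1.

### 5.3. More than three snapshots

The equivalence of (1) and (2) in Theorem 3.4 fails for five snapshots. Let $d=1$ and $\rho_s=[1+(s-2)_+]$ for $s\in[0,4]$. This is a gas flow, with $R=\frac12\,\delta_2\otimes\mathcal L^1|_{[-1,1]}$.

Suppose that a pressureless solution $(\tilde\rho,\tilde v)$ agrees with it at $s=0,1,2,3,4$, and set $e(s):=\int|\tilde v|^2d\tilde\rho_s$. Applying Lemma 2.1 on $[0,2]$ and on $[2,4]$, we find that $e=0$ a.e. on the first interval, and that the tent-weighted average of $e$ on the second is $1$.

The function $f(s):=\int|x|\,d\tilde\rho_s$ is convex and equals $1,2,3$ at $s=2,3,4$. It therefore has slope $1$ on $[2,4]$. The continuity equation gives $|f'|^2\le e$, so $e=1$ a.e. on that interval.

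Since $\frac{d^2}{ds^2}M(\tilde\rho_s)=2e(s)$ on $(0,4)$, we obtain $M(\tilde\rho_s)=1+(s-2)_+^2$. This contradicts $M(\rho_3)=4$. We do not know whether the equivalence holds for four snapshots.
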